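# Wavelet Shrinkage and the Intrinsic Besov Norm: Equivalent Variational Problems with Different Rates of Noise Removal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet shrinkage minimizes a least-squares functional penalized by a wavelet norm of the Besov space $B^1_1(L_1(I))$. For bounded images in $B^\alpha_q(L_q(I))$, $1/q=\alpha/2+1/2$, observed on $M$ pixels of a square $I$ with Gaussian noise, its squared error is $M^{-\alpha/(\alpha+1)}$ up to logarithms. We show that for every $\alpha>1$ this rate is lost when the wavelet norm is replaced by the classical norm of the same space, defined by the modulus of smoothness of order $r\ge2$. For $1<\alpha<r$ we determine the worst-case error with the classical norm: up to logarithms it is $M^{-\kappa}$, where $\kappa=4r\alpha/((6r-1)\alpha+2r+1)$. In this range the lower bound holds even if the regularization parameter is chosen with knowledge of the true image and the noise. We also show that replacing the supremum in the modulus by an average restores the wavelet rate for all $\alpha<r$.

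## 1. Introduction

We ask how much of the success of wavelet shrinkage belongs to the variational problem that it solves. Given a noisy image $\bar f$ on $I=[0,1]^2$, a parameter $\lambda>0$, and a norm $J$, let $\tilde f_\lambda$ minimize
$$
\tfrac12\|\bar f-g\|_2^2+\lambda J(g), \tag{1}
$$
where $\|\cdot\|_p$ is the norm of $L_p(I)$. The sum of the absolute values of the wavelet coefficients of $g$ is one of the equivalent norms of $B^1_1(L_1(I))$. Chambolle, DeVore, Lee, and Lucier [2] observed that with this $J$ the minimizer is the shrinkage estimate of Donoho and Johnstone [6]. They also considered bounded images $F\in B^\alpha_q(L_q(I))$ with
$$
1/q=\alpha/2+1/2, \tag{2}
$$
observed on $M$ pixels with Gaussian noise. They proved that the expected squared error is $O((\log M/M)^{\alpha/(\alpha+1)})$ for every $\alpha$ that the wavelets can measure. No method achieves a better exponent; see [7].

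The space itself is defined without wavelets. Fix an integer $r\ge2$. Let $\Delta_h^r$ be the $r$th forward difference, defined on $I_{rh}:=\{x\in I: x+rh\in I\}$, and set
$$
\Lambda_g(h):=\int_{I_{rh}}|\Delta_h^rg|,\qquad \omega(g,t):=\max_{|h|\le t}\Lambda_g(h),
$$
where $|h|$ is Euclidean length. The *classical* norm and the *averaged* norm are
$$
J_{\sup}(g):=\|g\|_1+\int_0^\infty\omega(g,t)\,\frac{dt}{t^2},\qquad
J_{\rm av}(g):=\|g\|_1+\int_{\mathbb R^2}\Lambda_g(h)\,\frac{dh}{|h|^3}. \tag{3}
$$
Both are equivalent to the wavelet norm [2], [5]. The definition given in [2] is $J_{\sup}$ with $r=2$, although all calculations there use the wavelet norm. We study how far the error bound of [2] carries over to the norms (3).

Our first aim is positive. We show that $J_{\rm av}$ gives the bound of [2], with the same logarithm, for all $\alpha<r$.

Our second and main aim is to show that $J_{\sup}$ does not. For $1<\alpha<r$ its worst-case squared error over bounded images in a ball of $B^\alpha_q(L_q(I))$ is $M^{-\kappa}$ up to logarithms, where
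$$
\kappa:=\frac{4r\alpha}{(6r-1)\alpha+2r+1}<\frac{\alpha}{\alpha+1}. \tag{4}
$$
For $r=2$ this is $8\alpha/(11\alpha+5)$. At the smoothness $\alpha\approx1.61$ measured in [2] for a fingerprint, the exponent drops from $0.62$ to $0.57$. Since $\kappa$ decreases with $r$, the classical norms of orders $r>\alpha$ all give different rates, and higher differences make matters worse. For $\alpha\ge r$ we prove a polynomial loss for every deterministic $\lambda$, but we do not determine the exponent.

The loss arises because a supremum responds only to the shifts $h$ that nearly attain it. A small patch of texture can force these shifts to be short and almost horizontal. The penalty then overlooks horizontally elongated noise throughout the image. Our extremal texture sits at a corner of $I$, so our last aim is an example that makes no use of the boundary. We show that a fixed image with one straight crease suffers a polynomial loss whenever $\lambda$ is of the size used for wavelet shrinkage.

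The closest earlier work is that of Miller and Hohage. In [10] they obtain rates that are unchanged by equivalent renorming, for solutions no smoother than the penalty requires. Here that is the range $\alpha\le1$, which contains the photographs tested in [2]. For smoother solutions, the analyses in [9] and [13] use wavelet norms, and [10, Remark 2.7] points out that the effect of renorming on the underlying source conditions is unclear. Our results show that independence of the norm ends exactly at $\alpha=1$. Buzzard et al. [1] develop algorithms for a $B^1_\infty(L_1(I))$ penalty defined by moduli of smoothness, and Hütter and Rigollet [8] bound the error for discrete total variation. We know of no earlier determination of the rate for either norm in (3) when $\alpha>1$.

Section 2 collects the tools, and Section 3 treats the averaged norm. Section 4 gives the upper bound for the classical norm. We construct the extremal images in Section 5 and derive the lower bounds in Section 6. Section 7 treats the crease. Two technical lemmas are proved in the Appendices.

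## 2. Smoothness, Wavelets, and Noise

Let $M=2^{2m}$, and let $f_m$ equal the mean of $F$ on each pixel. We observe $\bar f=f_m+\xi$, where $\xi$ is constant on pixels with independent $N(0,\sigma_0^2)$ values. Put $\epsilon:=\sigma_02^{-m}$. Then $\langle\xi,g\rangle$ is a centered normal variable with standard deviation at most $\epsilon\|g\|_2$.

Positive constants $c$ and $C$ may depend on $\alpha$, $r$, $\sigma_0$, and the norm $J$, and $m$ is always large. *With high probability* means with probability at least $1-CM^{-2}$. Since $\|\tilde f_\lambda\|_2\le\|\bar f\|_2$, each of our error bounds implies the corresponding bound in expectation.

The index $q$ is always given by (2), so $\alpha q=2-q$. With $r':=\lfloor\alpha\rfloor+1$, set
$$
|F|_\alpha^q:=\int_0^\infty \sup_{|h|\le t}\|\Delta_h^{r'}F\|_q^q\,\frac{dt}{t^{1+\alpha q}},\qquad
U_\alpha:=\{F:\|F\|_\infty\le1,\ |F|_\alpha\le1\}.
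$$
Norms of differences are taken over the sets where the differences are defined. If $F\in U_\alpha$ and $1<\alpha<r$, then $r\ge r'$, and hence
$$
\|\Delta_h^rF\|_q\le C\min(|h|,1)^\alpha,\qquad \int_{\mathbb R^2}\|\Delta_h^rF\|_q^q\,|h|^{q-4}\,dh\le C. \tag{5}
$$

We use a tensor-product orthonormal basis of Cohen, Daubechies, and Vial [4], with enough smoothness and vanishing moments for the given $\alpha$ and $r$. It consists of finitely many scaling functions and of sets $\Psi_k$, $k\ge k_0$, of wavelets at scale $2^{-k}$. We need three standard facts:
$$
\sum_\psi|\langle g,\psi\rangle|^q\asymp\|g\|_q^q+|g|_\alpha^q,\qquad
\sum_{\psi\in\Psi_k}|\langle g,\psi\rangle|\le C2^k\omega(g,2^{-k}), \tag{6}
$$
$$
\|F-f_m\|_2^2\le CM^{-\alpha/(\alpha+1)}\quad\text{for }F\in U_\alpha. \tag{7}
$$
The first is [2, (5)]. The second follows from the vanishing moments and Whitney's theorem for the averaged modulus [5]. The third holds because $U_\alpha$ is bounded in $W^{\alpha/(\alpha+1)}(L_2(I))$, by [2, (6)].

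All our norms are lower semicontinuous on $L_2(I)$. Thus (1) has a unique minimizer, and this minimizer is a nonexpansive function of the data. Let $u$ be the minimizer for the data $F+\xi$, and let $w:=u-F$. Then $\|u-\tilde f_\lambda\|_2\le\|F-f_m\|_2$. By (7), it suffices in every theorem below to estimate $\|w\|_2$.

The optimality condition for $u$ is
$$
\langle\xi-w,v\rangle\le\lambda\bigl(J(u+v)-J(u)\bigr)\quad\text{for all }v. \tag{8}
$$
When $J(F)<\infty$, define
$$
\Gamma(v):=\langle\xi,v\rangle-\lambda\bigl(J(F+v)-J(F)\bigr).
$$
Then $w$ maximizes $\Gamma(v)-\frac12\|v\|_2^2$. This fact and (8) with $v=-w$ give
$$
\Gamma(w)\ge\|w\|_2^2,\qquad \Gamma(w)\ge\Gamma(v)-\tfrac12\|v\|_2^2\quad\text{for all }v. \tag{9}
$$

Two properties of the noise hold with high probability. The first is
$$
|\langle\xi,\psi\rangle|\le C\epsilon\sqrt m\quad\text{for every basis function }\psi. \tag{10}
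$$
For levels $k\le m$ this is a union bound, and for $k>m$ it follows from $\|\xi\|_\infty\le C\sqrt m$. By (6), it implies $|\langle\xi,g\rangle|\le\lambda_0J(g)$ for all $g$, where
$$
\lambda_0:=C_0\epsilon\sqrt m
$$
and $C_0$ is a sufficiently large constant.

The second is that for all $a,b\in[2^{-m},1]$ with $ab\le m^{-2}$ there is a smooth random function $\phi=\phi_{a,b}$ such that
$$
\|\phi\|_\infty\le1,\qquad \langle\xi,\phi\rangle\ge\frac{c\epsilon}{\sqrt{ab}},\qquad
\Lambda_\phi(h)\le C\min\bigl(1,|h_1/a|^r+|h_2/b|^r\bigr). \tag{11}
$$
To see this, we may assume that $a$ and $b$ are powers of two. Tile $I$ by $a\times b$ rectangles $R$, place in each a rescaled copy $\chi_R$ of a fixed smooth bump $0\le\chi\le1$, and take $\phi=\sum_R\operatorname{sgn}\langle\xi,\chi_R\rangle\,\chi_R$. The variables $|\langle\xi,\chi_R\rangle|$ are independent, and each exceeds $c\epsilon\sqrt{ab}$ with probability at least $1/2$. By Hoeffding's inequality, a quarter of them do so, except with probability $e^{-m^2/8}$. There are at most $(m+1)^2$ pairs $(a,b)$.

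## 3. Norms That Match Wavelet Shrinkage

Part (i) below is in substance the argument of [10], and we include it for comparison. In part (ii) we separate large from small differences, as is usual for $\ell_1$ penalties [11]. Finite differences satisfy no Bessel inequality across scales. In its place we use (12), a continuous analogue of an estimate of Temlyakov [12] for sums over dyadic cubes.

**Theorem 1.** *Assume one of the following:*

*(i) $0<\alpha\le1$, and $J$ is any equivalent norm on $B^1_1(L_1(I))$ that is lower semicontinuous on $L_2(I)$;*

*(ii) $1<\alpha<r$, and $J=J_{\rm av}$.*

*Let $F\in U_\alpha$ and $\lambda=\lambda_0$. Then with high probability*
$$
\|F-\tilde f_\lambda\|_2^2\le C(m/M)^{\alpha/(\alpha+1)}.
$$

*Proof.* Write $\rho:=\|w\|_2$.

(i) Let $g$ retain the wavelet terms of $F$ whose coefficients exceed $\lambda$ in absolute value. Since $1\le q<2$, (6) gives $\|F-g\|_2^2+\lambda J(g)\le C\lambda^{2-q}$. By (8) with $v=g-u$,
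$$
\rho^2-\rho\|F-g\|_2\le\langle w,u-g\rangle\le\lambda\bigl(J(u-g)+J(g)-J(u)\bigr)\le2\lambda J(g).
$$
Hence $\rho^2\le C\lambda^{2-q}$, which is the claim.

(ii) For every measurable $E\subset\mathbb R^2$ and $R>0$ we have $\int_E|h|^{-3}\le R\int_E|h|^{-4}+2\pi/R$. Optimizing in $R$ gives
$$
\Bigl(\int_E|h|^{-3}\,dh\Bigr)^2\le8\pi\int_E|h|^{-4}\,dh. \tag{12}
$$
Let $\Omega$ be the set of pairs $(x,h)$ with $x\in I_{rh}$ and $|h|\,|\Delta_h^rF(x)|>\lambda$. Since $q<1$, (5) yields
$$
\iint_\Omega|h|^{-4}\le C\lambda^{-q},\qquad \iint_{\Omega^c}|\Delta_h^rF|\,|h|^{-3}\le C\lambda^{1-q}.
$$
For $0\le j\le r$, put $E_j(y):=\{h:(y-jh,h)\in\Omega\}$. By Cauchy–Schwarz and (12),
$$
\iint_\Omega\frac{|w(x+jh)|}{|h|^3}=\int_I|w(y)|\int_{E_j(y)}\frac{dh}{|h|^3}\,dy
\le\rho\Bigl(8\pi\iint_\Omega|h|^{-4}\Bigr)^{1/2}\le C\lambda^{-q/2}\rho.
$$
We apply the inequality
$$
|a+b|-|a|\ge|b|-2\min(|a|,|b|) \tag{13}
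$$
to $a=\Delta_h^rF$ and $b=\Delta_h^rw$, bounding the minimum by $|b|$ on $\Omega$ and by $|a|$ elsewhere. This gives
$$
J(F+w)-J(F)\ge J(w)-2\rho-C\lambda^{-q/2}\rho-C\lambda^{1-q}.
$$
Since $\langle\xi,w\rangle\le\lambda J(w)$, (9) gives $\rho^2\le C\lambda^{1-q/2}\rho+C\lambda^{2-q}$. Again $\rho^2\le C\lambda^{2-q}$. ∎

## 4. Noise Removal with the Classical Norm

From now on $J=J_{\sup}$ and $\alpha>1$. For a small length $s$ we write
$$
\beta:=1-q=\frac{\alpha-1}{\alpha+1},\qquad \theta:=1-\frac1\alpha=\frac{2\beta}{1+\beta},\qquad \mu:=s^{1+\beta},\qquad A_*:=s^{-\beta/r}.
$$
In this section $\alpha<r$, that is, $\beta<(r-1)/(r+1)$. We fix $s$ by
$$
\epsilon=\mu sA_*^{1/2}=s^2A_*^{1/2-r}. \tag{14}
$$
Then $\mu^2\asymp M^{-\kappa}$, with $\kappa$ as in (4).

**Theorem 2.** *Let $1<\alpha<r$, $F\in U_\alpha$, and $\lambda=C_0\sqrt m\,s^2$. Then with high probability*
$$
\|F-\tilde f_\lambda\|_2^2\le Cm^4M^{-\kappa}.
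$$

At each scale the penalty will give good control of $w$ for only one shift $h$, so we need to know how much noise a single shift can detect. Call $\psi\in\Psi_k$ *inner* if its support is at distance at least $C_1A_*2^{-k}$ from $\partial I$, where $C_1$ is a large constant. Let $\xi_k$ be the sum of $\langle\xi,\psi\rangle\psi$ over the inner $\psi\in\Psi_k$. We prove the following in Appendix I.

**Lemma 1.** *With high probability, for all $k_0\le k\le m$, $t\in[2^{-k},2^{1-k}]$, $0<|h|\le t$, $1\le A\le A_*$, and $v\in L_2(I)$,*
$$
|\langle\xi_k,v\rangle|\le\frac{C\epsilon\sqrt m}{t}\Bigl[\min\Bigl(1,\frac{t}{|h|\sqrt A}\Bigr)\omega(v,t)+A^{r-1/2}\Lambda_v(h)\Bigr].
$$

For $\lambda\ge\lambda_0$, put
$$
A:=\min\bigl(A_*,(\lambda/\lambda_0)^{2/(2r-1)}\bigr),\qquad H(\lambda):=\lambda s^{2\beta}+\mu^2(A_*/A)^{1/2}.
$$
The next estimate is used for both the upper and the lower bound.

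**Lemma 2.** *With high probability, for all $F\in U_\alpha$ and all $\lambda\ge\lambda_0$, the number $z:=\|w\|_2/\mu$ satisfies*
$$
\Gamma(w)\le Cm^{3/2}H(\lambda)\,\bigl(z^{\theta/2}+z+s^c\bigr).
$$

*Proof.* Let $\rho:=\|w\|_2$, and let $h_t\ne0$ attain the maximum defining $\omega(F,t)$. Since $F$ is bounded, (5) gives
$$
\omega(F,t)=\Lambda_F(h_t)\le C\|\Delta_{h_t}^rF\|_q^q\le C|h_t|^{1+\beta}. \tag{15}
$$
Since $1/(\alpha q)+\theta/2=1$, Hölder's inequality and (5) also give
$$
\int\min\bigl(|\Delta_{h_t}^rF|,|\Delta_{h_t}^rw|\bigr)\le\|\Delta_{h_t}^rF\|_q^{1/\alpha}\,\|\Delta_{h_t}^rw\|_2^{\theta}\le C\min(t,1)\rho^\theta.
$$
With a large constant $C$, define
$$
D(t):=\omega(F+w,t)-\omega(F,t)+C\min\bigl(t^{1+\beta},\,t\rho^\theta,\,\rho^\theta\bigr).
$$
Then
$$
\Lambda_w(h_t)\le D(t),\qquad \omega(w,t)\le D(t)+C\min\bigl(|h_t|^{1+\beta},\rho\bigr). \tag{16}
$$
The first inequality follows from (13) at the shift $h_t$. The second follows from $\omega(w,t)\le\omega(F+w,t)+\omega(F,t)$, (15), and $\omega(w,t)\le2^r\rho$. Splitting the integral of the last term of $D$ at $t=M^{-2/\beta}$ and $t=1$, we obtain
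$$
\mathcal D:=\int_0^\infty D(t)\,\frac{dt}{t^2}\le J(F+w)-J(F)+\rho+C\bigl(m\rho^\theta+M^{-2}\bigr). \tag{17}
$$

Set $t_0:=(A_*s)^2$, which exceeds $2^{-m}$. We divide the wavelet expansion of $\langle\xi,w\rangle$ into three parts.

First, consider the levels with $2^{-k}<t_0$. By (6), (10), and (16), they contribute at most
$$
C\epsilon\sqrt m\int_0^{2t_0}\omega(w,t)\,\frac{dt}{t^2}\le C\epsilon\sqrt m\,\bigl(\mathcal D+t_0^\beta\bigr).
$$
Here $\epsilon t_0^\beta=\mu^2s^{\beta(1-(4\beta+1)/(2r))}\le\mu^2s^c$, because $\beta<(r-1)/(r+1)$ implies $4\beta+1<2r$.

Second, consider the scaling functions and the remaining wavelets that are not inner. There are at most $CA_*/t_0=C/(A_*s^2)$ of them. By (10), Cauchy–Schwarz, and (14), they contribute at most $C\sqrt m\,\mu\rho$.

Third, apply Lemma 1 with $h=h_t$ to each remaining $\xi_k$. Using (16) and $\min(|h|^\beta,\rho/|h|)\le\rho^{\theta/2}$, we find
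$$
|\langle\xi_k,w\rangle|\le C\epsilon\sqrt m\,\bigl[A^{r-1/2}D(t)/t+A^{-1/2}\rho^{\theta/2}\bigr].
$$
We average this over $t\in[2^{-k},2^{1-k}]$ and sum over at most $m$ levels.

The total coefficient of $\mathcal D$ in the three parts is at most $C\epsilon\sqrt m\,A^{r-1/2}$, which is at most $\lambda$ if $C_0$ is large. Hence (17) gives
$$
\Gamma(w)\le C\lambda\bigl(\rho+m\rho^\theta+M^{-2}\bigr)+Cm^{3/2}\epsilon A^{-1/2}\rho^{\theta/2}+C\sqrt m\,\bigl(\mu\rho+\mu^2s^c\bigr).
$$
The lemma follows on substituting $\rho=z\mu$, since $\mu\le\mu^\theta=s^{2\beta}$ and $\epsilon\mu^{\theta/2}=\mu^2A_*^{1/2}$. ∎

*Proof of Theorem 2.* For the stated $\lambda$ we have $A=A_*$ and $H(\lambda)\le C\sqrt m\,\mu^2$. By (9) and Lemma 2, $z^2\le Cm^2(1+z)$. Thus $z\le Cm^2$. ∎

## 5. A Texture in the Corner

We need an image for which $\Lambda_F$ is largest at a short horizontal shift. A periodic pattern will not do, since long shifts reproduce the effect of short ones, so we let the frequency drift. An interior patch will not do either, since a shift that separates its translates gives the largest possible value of $\Lambda$. At a corner, most of those translates leave the domain.

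On the quadrant $Q:=[0,\infty)^2$, define
$$
G(y):=e^{-y_1/N-\delta y_2}\cos\varphi(y_1),\qquad \varphi(y_1):=y_1+\frac{\nu y_1^2}{2N},\qquad
\ell(h):=\frac{\pi\delta}{2N}\int_{Q_{rh}}|\Delta_h^rG|.
$$
We prove the following in Appendix II.

**Lemma 3.** *There are $\nu,\delta\in(0,1)$ and $K>\pi$, depending only on $r$, such that for all large $N$*
$$
\ell(h)\le\ell(\pi,0)-\tfrac1{16}\qquad(|h|\ge K), \tag{18}
$$
$$
\max_{|h'|\le|h|}\ell(h')-\ell(h)\ge|h|^{r-2}\bigl(ch_2^2-C|h|^2/N\bigr)\qquad(|h|\le K). \tag{19}
$$

In this section $\alpha>1$ is arbitrary and $s$ is any small length. Take $N:=s^{-q}$, so that $Ns^2=\mu$, and let $G_s(x):=G(x/s)$.

We also need faint details that a large $\lambda$ will destroy. Choose $\lfloor s^{-2q}\rfloor$ points $x^j\in[\frac14,\frac34]^2$ at mutual distances at least $cs^q$. With a fixed nonzero smooth bump $\chi$, put
$$
X_s(x):=s\sum_j\chi\bigl((x-x^j)/s\bigr).
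$$
Then $\|X_s\|_1\asymp\mu s^\beta=s^{1+2\beta}$ and $\|X_s\|_2\asymp\mu$.

Each derivative of $G$ is bounded by $Ce^{-y_1/(2N)-\delta y_2}$. Consequently
$$
\|\Delta_h^{r'}G_s\|_q^q+\|\Delta_h^{r'}X_s\|_q^q\le C\mu\min(1,|h|/s)^{r'q}.
$$
Since $\mu=s^{\alpha q}$, a fixed multiple of $G_s+X_s$ lies in $U_\alpha$ for all small $s$. Our images are
$$
F:=F_0+\eta_0(G_s+X_s), \tag{20}
$$
where $F_0\in C^\infty(I)$ and $\eta_0\in(0,1]$ are fixed, and $F_0=0$ if $\alpha\ge r$. Constants in statements about (20) may depend on $F_0$ and $\eta_0$.

**Lemma 4.** *For small $s$, the image (20) has property (a) below. If $\alpha<r$, it also has properties (b) and (c), for some constant $C_2\ge1$.*

*(a) $\Lambda_F(h)\le\omega(F,|h|)-c\mu$ whenever $Ks\le|h|\le s^q$.*

*(b) $\Lambda_F(h)\le\omega(F,|h|)-c\mu|h_2/s|^r$ whenever $|h|\le Ks$ and $|h_2|\ge C_2|h|/A_*$.*

*(c) $J(F)-J(F-\eta_0X_s)\ge cs^{2\beta}$.*

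*Proof.* Scaling gives $\Lambda_{G_s}(h)\le\frac{2\mu}{\pi\delta}\ell(h/s)$. For $|h|\le Ks$, equality holds up to $O(|h|^r)$, because $G_s$ and its derivatives are exponentially small away from the corner. Moreover,
$$
\Lambda_{X_s}(h)\le C\mu s^\beta\min(1,|h|/s)^r,\qquad \Lambda_{F_0}(h)\le C|h|^r.
$$
For $|h|\le s^q$, both $\Lambda_{X_s}$ and $\Lambda_{F_0}$ are $o(\mu)$, since $qr>1+\beta$ whenever $F_0\ne0$. Thus (18) gives (a).

Now let $\alpha<r$. For $|h|\le Ks$, the same estimates and (19) give
$$
\omega(F,|h|)-\Lambda_F(h)\ge\mu s^{-r}|h|^{r-2}\bigl(ch_2^2-C(s^q+s^\beta+s^{r-1-\beta})|h|^2\bigr).
$$
Each of the exponents $q$, $\beta$, and $r-1-\beta$ is at least $2\beta/r$. So the sum of the three powers is at most $3A_*^{-2}$, and (b) follows.

For (c), let $F':=F-\eta_0X_s$, which also satisfies (a). For $t\le s^q$, the maximum defining $\omega(F',t)$ is therefore attained at some $h$ with $|h|\le Ks$. The support of $\Delta_h^rX_s$ has measure at most $Cs^{2\beta}$, and on it $|\Delta_h^rF'|\le C|h|^r$. By (13),
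$$
\omega(F,t)-\omega(F',t)\ge\eta_0\Lambda_{X_s}(h)-Cs^{2\beta}\min(t,s)^r.
$$
If also $t\ge Ks$, then $|h|\ge cs$, because $c\mu\le\Lambda_{F'}(h)\le C\mu(|h|/s)^r$. The integral of $|\Delta_y^r\chi|$ over $\mathbb R^2$ is positive and continuous for $y\ne0$, and the supports of the differences of distinct bumps are disjoint. Hence $\Lambda_{X_s}(h)\ge cs^{1+2\beta}$ for these $t$.

For $t>s^q$, and for the $L_1$ term of $J$, the change is at most $C\|X_s\|_1$. Integrating, we obtain
$$
J(F)-J(F')\ge cs^{2\beta}-Cs^{2\beta+r-1}-Cs^{3\beta},
$$
which gives (c). ∎

## 6. Lower Bounds for the Classical Norm

We first show that a penalty confined to short shifts leaves coarse noise in the image.

**Lemma 5.** *Let $F$ be as in (20), let $s\le a\le A_*s$, and suppose that $\phi_{a,a}$ satisfies (11). There is $c_1>0$ such that $\lambda(s/a)^{r-1}\le c_1\epsilon$ implies $\|w\|_1\ge c\min(\mu,\epsilon/a)$.*

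*Proof.* Let $\eta$ be a small constant. We may assume $\|w\|_1\le\eta\mu$. Put $v:=\eta\mu\phi_{a,a}$. If $Ks\le|h|\le t\le s^q$, Lemma 4(a) gives
$$
\Lambda_{u+v}(h)\le\omega(F,t)-c\mu+2^{r+1}\eta\mu\le\omega(u,t).
$$
Hence, for $t\le s^q$, only shifts with $|h|\le Ks$ can increase the modulus, and
$$
\omega(u+v,t)\le\omega(u,t)+C\eta\mu\bigl(\min(t,s)/a\bigr)^r.
$$
For $t>s^q$ the increase is at most $C\eta\mu$. Since $s^{-q}=A_*^{-r}/s\le(s/a)^r/s$, it follows that
$$
J(u+v)-J(u)\le C\eta\mu\,(s/a)^{r-1}/a.
$$
Now (8) and (11) give $c\epsilon/a\le\|w\|_1+C\lambda(s/a)^{r-1}/a$. ∎

To reach the exponent $\kappa$ we must use elongated noise as well. We compare the value of $\Gamma$ at a test function with the bound of Lemma 2. Comparisons of this kind were used by Chatterjee [3] for constrained least squares.

**Theorem 3.** *Let $1<\alpha<r$. For every large $m$ there is $F\in U_\alpha$ such that, with high probability,*
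$$
\inf_{\lambda>0}\|F-\tilde f_\lambda\|_2^2\ge m^{-9\alpha/(\alpha-1)}M^{-\kappa}. \tag{21}
$$
*There is also a single $F\in U_\alpha$ for which this holds for infinitely many $m$.*

*Proof.* Define $s$ by (14), and let $F\in U_\alpha$ be of the form (20). For the first assertion one may take $F_0=0$ and $\eta_0$ small. We work on the event where (10), (11), and Lemma 2 hold and $|\langle\xi,X_s\rangle|\le C\epsilon\sqrt m\,\mu$. This event does not depend on $\lambda$, $F_0$, or $\eta_0$. Below, $C_3$ is a large constant and $\eta$ is a small one.

*Case 1: $\lambda\le\lambda_0$.* Lemma 5 applies with $a=ms$, since $\lambda m^{1-r}\le C_0\epsilon/\sqrt m$. As $\epsilon/a=\mu A_*^{1/2}/m\ge\mu$, we get $\|w\|_2\ge c\mu$.

*Case 2: $\lambda_0\le\lambda\le s^2/C_3$.* Put
$$
A':=(C_3\lambda/\epsilon)^{2/(2r-1)}\in[1,A_*],\qquad v:=\eta\mu\,\phi_{A's,\,s}.
$$
We claim that for $|h|\le s^q$,
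$$
\Lambda_F(h)+\Lambda_v(h)\le\omega(F,|h|)+C\eta\mu\,(A')^{-r}\min(1,|h|/s)^r.
$$
There are three possibilities.

- If $|h|\ge Ks$, then $\Lambda_v(h)\le2^r\eta\mu$ is absorbed by Lemma 4(a).
- If $|h|\le Ks$ and $|h_2|\ge C_2|h|/A'$, then (11) gives $\Lambda_v(h)\le C\eta\mu|h_2/s|^r$, which is absorbed by Lemma 4(b).
- If $|h|\le Ks$ and $|h_2|\le C_2|h|/A'$, then (11) gives $\Lambda_v(h)\le C\eta\mu\bigl(|h|/(A's)\bigr)^r$.

This proves the claim. Treating $t>s^q$ as in Lemma 5, we obtain
$$
\lambda\bigl(J(F+v)-J(F)\bigr)\le\frac{C\lambda\eta\mu}{s(A')^{r}}=\frac{C}{C_3}\,\frac{\eta\mu\epsilon}{s\sqrt{A'}},
$$
with $C$ independent of $C_3$. For large $C_3$, (11) and (14) give $\Gamma(v)\ge c\eta\mu^2(A_*/A')^{1/2}$. Since $\|v\|_2\le\eta\mu$, (9) yields $\Gamma(w)\ge c\mu^2(A_*/A')^{1/2}$ once $\eta$ is fixed small enough. Finally, $A'\le Cm^{1/3}A$ and $\lambda s^{2\beta}\le\mu^2$, so
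$$
\Gamma(w)\ge cm^{-1/2}H(\lambda). \tag{22}
$$

*Case 3: $\lambda\ge s^2/C_3$.* Take $v:=-\eta\eta_0X_s$. Convexity and Lemma 4(c) give $J(F)-J(F+v)\ge c\eta s^{2\beta}$. Hence
$$
\Gamma(w)\ge c\eta\lambda s^{2\beta}-C\eta\epsilon\sqrt m\,\mu-C\eta^2\mu^2.
$$
Here $\epsilon\sqrt m=o(\mu)$ and $\mu^2\le C_3\lambda s^{2\beta}$. For small $\eta$ we conclude that $\Gamma(w)\ge c\lambda s^{2\beta}$. As $A_*\le Cm^{1/3}A$ in this case, (22) holds again.

In Cases 2 and 3, (22) and Lemma 2 give $z^{\theta/2}+z+s^c\ge cm^{-2}$, so $z\ge cm^{-4/\theta}$. Thus, for all $\lambda>0$,
$$
\|w\|_2^2\ge cm^{-8/\theta}M^{-\kappa}.
$$
By (7), this proves (21) for large $m$, even with its right side multiplied by $4$.

For the second assertion, let $F^{(0)}:=0$, $M_0:=1$, and
$$
F^{(j)}:=F^{(j-1)}+\eta_j(G_{s_j}+X_{s_j}),\qquad \eta_j:=c2^{-j}/M_{j-1}.
$$
Here $s_j$ corresponds by (14) to a pixel count $M_j>M_{j-1}$. We choose $M_j$ so large that $F^{(j)}$ satisfies (21) with the extra factor $4$. Since $|\cdot|_\alpha^q$ is subadditive, a small $c$ puts all the $F^{(j)}$ and their uniform limit $F$ in $U_\alpha$. Also $\|F-F^{(j)}\|_2\le C/M_j$. Replacing $F^{(j)}$ by $F$ changes the $L_2$ error by at most twice this amount, for every $\lambda$. Hence $F$ satisfies (21) at $M=M_j$ for all large $j$. ∎

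A weaker bound holds with no upper restriction on $\alpha$. It applies in particular to every rule that chooses $\lambda$ from $\alpha$, a bound for the Besov norm, $\sigma_0$, and $M$.

**Theorem 4.** *Let $r\ge2$ and $\alpha>1$. For every large $m$ and every $\lambda>0$ there is $F\in U_\alpha$ such that, with high probability,*
$$
\|F-\tilde f_\lambda\|_2^2\ge cM^{-\kappa'},\qquad \kappa':=\frac{2r\alpha}{(3r-1)\alpha+r+1}<\frac{\alpha}{\alpha+1}.
$$

*Proof.* This time define $s$ by $\epsilon=\mu sA_*=s^2A_*^{1-r}$, so that $\mu^2\asymp M^{-\kappa'}$.

If $\lambda\le c_1s^2$, take the image (20) with $F_0=0$ and $\eta_0$ small. Lemma 5 with $a=A_*s$ gives $\|w\|_2\ge c\mu$.

If $\lambda>c_1s^2$, let $F$ be $\eta s^2$ times a sum of $\lfloor s^{-2q}\rfloor$ wavelets from a level with $2^{-k}\asymp s$. For a small constant $\eta$, (6) shows that $F\in U_\alpha$. By (10), every coefficient of $F+\xi$ is at most $2\eta s^2$ in absolute value. For small $\eta$ it follows that $\langle F+\xi,g\rangle\le\lambda J(g)$ for all $g$. Therefore $u=0$, and $\|w\|_2=\|F\|_2\ge c\mu$. ∎

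## 7. An Image with One Crease

Let $F(x):=|x_1-\frac12|^\gamma$ with $0<\gamma<1$. For small $|h|$,
$$
\|\Delta_h^{r'}F\|_q^q\le C|h|^{\min(1+\gamma q,\,r'q)}\log(1/|h|).
$$
So a multiple of $F$ lies in $U_\alpha$ for every $\alpha<1+2\gamma$. Wavelet shrinkage, with $\lambda$ of order $\epsilon\sqrt m$, attains the rates for all these $\alpha$. With $\lambda$ of that order, the classical norm does no better than the rate for $\alpha=1+\gamma$.

**Theorem 5.** *Let $r\ge2$ and $0<\gamma<1$. For this image, with high probability,*
$$
\inf_{0<\lambda\le\epsilon m}\|F-\tilde f_\lambda\|_2^2\ge cm^{-8}M^{-(1+\gamma)/(2+\gamma)},
$$
*where $c$ may depend on $\gamma$.*

*Proof.* For small $h$ we have $\Lambda_F(h)=(1-r|h_2|)L(|h_1|)$, where
$$
L(t)=t^{1+\gamma}\int_{-1/(2t)}^{1/(2t)-r}\bigl|\Delta_1^r|y|^\gamma\bigr|\,dy.
$$
The integrand is $O(|y|^{\gamma-r})$ at infinity. As $t\to0$, the integral therefore has a positive limit, and its derivative is $o(1/t)$. Thus $L'(t)\ge ct^\gamma$ for small $t$, and for $|h|\le t$,
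$$
\omega(F,t)-\Lambda_F(h)\ge L(t)-L(|h_1|)\ge ct^{\gamma-1}h_2^2. \tag{23}
$$

Define $\tau$ by $\tau^{2+\gamma}=\epsilon m^{-6}$, and put $a:=m^6\tau$, $b:=m^3\tau$, and $v:=\tau^{1+\gamma}\phi_{a,b}$. Suppose that $\|w\|_1\le\tau^{1+\gamma}$. Let $t\le a$, and let $h$ attain $\omega(u+v,t)$. Then $\Lambda_F(h)\ge\omega(F,t)-C\tau^{1+\gamma}$, so (23) gives $h_2^2\le C\min(t^2,\tau^{1+\gamma}t^{1-\gamma})$. By (11),
$$
\omega(u+v,t)-\omega(u,t)\le\Lambda_v(h)\le C\tau^{1+\gamma}\Bigl(\frac{t^2}{a^2}+\frac{\min(t^2,\tau^{1+\gamma}t^{1-\gamma})}{b^2}\Bigr).
$$
For $t>a$ we use the bound $C\tau^{1+\gamma}$. Since $\tau/b^2=1/a$, integration gives $J(u+v)-J(u)\le C\tau^{1+\gamma}/a$. Now (8) and (11) imply
$$
\frac{c\epsilon}{m^{9/2}\tau}\le\tau^{1+\gamma}+\frac{C\lambda}{a}\le\frac{C\epsilon}{m^5\tau},
$$
which is false for large $m$. Hence $\|w\|_2>\tau^{1+\gamma}$. The theorem follows from (7), applied with $1+\gamma<\alpha<1+2\gamma$. ∎

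## Appendix I

Here we prove Lemma 1. Let $d:=t/|h|\ge1$. If $d\ge\sqrt A$, the claim follows from (6) and (10). Otherwise put $n:=\lceil A/d\rceil\le2A/d$ and define the polynomials
$$
E(z):=\frac1n\sum_{j<n}z^j,\qquad R:=1-(1-E)^r=E\sum_{i<r}(1-E)^i,\qquad S:=\Bigl(\frac{1-E}{z-1}\Bigr)^r.
$$
Then $1=R+(z-1)^rS$. Both $R$ and $S$ have degree less than $rn$. Their coefficients satisfy $|R_j|\le C/n$ and $|S_j|\le n^{r-1}$.

Let $T_hg:=g(\cdot-h)$. An inner wavelet is unaffected by the boundary construction, and the one-dimensional high-pass filter contains the factor $(z-1)^r$. So each inner $\psi\in\Psi_k$ can be written as
$$
\psi=(T_e-1)^r\tilde\psi,
$$
where $e$ is one of the two coordinate vectors of length $2^{-k-1}$. The function $\tilde\psi$ is bounded by $C2^k$, has Lipschitz constant at most $C4^k$, and is supported within $C2^{-k}$ of the support of $\psi$.

Let $\zeta_e$ be the sum of $\langle\xi,\psi\rangle\tilde\psi$ over the inner wavelets associated with $e$. Extending $v$ by zero, we have
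$$
\langle\xi_k,v\rangle=\sum_e\langle R(T_h)\zeta_e,\Delta_e^rv\rangle+\langle S(T_h)\xi_k,\Delta_h^rv\rangle. \tag{24}
$$
Since $n|h|\le4A_*2^{-k}$, the first factors are supported in $I_{re}$ and $I_{rh}$, respectively, if $C_1$ is large.

The value of $R(T_h)\zeta_e$ at a point $y$ is $\langle\xi,\sum a_\psi\psi\rangle$, where $a_\psi=\sum_jR_j\tilde\psi(y-jh)$. At most $Cd$ of the points $y-jh$ lie in the support of a given $\tilde\psi$, so $|a_\psi|\le Cd/(nt)$. The supports have bounded overlap, so $\sum|a_\psi|\le C/t$. The standard deviation of this value is therefore at most $C\epsilon t^{-1}(d/n)^{1/2}$. For $S(T_h)\xi_k$ the same argument gives an additional factor $n^r$.

On the event (10), both functions have Lipschitz constant at most $CM^2$ in $(y,h)$. We take a union bound over $k$, over $n\le2A_*$, and over an $M^{-10}$-net of the pairs $(y,h)$ with $y\in I$ and $2^{-k}A_*^{-1/2}\le|h|\le2^{1-k}$. With high probability, for all these parameters,
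$$
\|R(T_h)\zeta_e\|_\infty+n^{-r}\|S(T_h)\xi_k\|_\infty\le C\epsilon\sqrt m\,t^{-1}(d/n)^{1/2}.
$$
Finally, $(d/n)^{1/2}\le d/\sqrt A$ and $n^r(d/n)^{1/2}\le CA^{r-1/2}$. Substitution in (24) proves the lemma. ∎

## Appendix II

Here we prove Lemma 3. Since $\ell(-h)=\ell(h)$, we assume $h_1\ge0$. Put $g(y):=e^{-y/N}\cos\varphi(y)$ and $b:=e^{-\delta|h_2|}$. Integration in $y_2$ gives
$$
\ell(h)=\frac\pi{2N}\int_0^\infty\Bigl|\sum_{j=0}^r(-1)^j\binom rj b_j\,g(y+jh_1)\Bigr|\,dy, \tag{25}
$$
where $b_j=b^j$ if $h_2\ge0$ and $b_j=b^{r-j}$ otherwise.

We use an averaging formula. If $Z:[0,\infty)\to\mathbb C$ satisfies $|Z(v)|+|Z'(v)|\le(1+v)^r$, then
$$
\int_0^\infty e^{-y/N}\bigl|\operatorname{Re}\bigl(e^{i\varphi(y)}Z(y/N)\bigr)\bigr|\,dy=\frac{2N}\pi\int_0^\infty e^{-v}|Z(v)|\,dv+O(1). \tag{26}
$$
To prove it, cut the half-line into intervals on which $\varphi$ increases by $2\pi$. These have length at most $2\pi$. Freezing $\varphi'$ and $e^{-y/N}Z(y/N)$ on each interval causes an error of $O(e^{-v}(1+v)^r/N)$ per unit length, where $v=y/N$. In particular, $\int_0^\infty|g|=2N/\pi+O(1)$.

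*Bounded shifts.* Fix $K$, let $|h|\le K$, and put $\vartheta:=h_1(1+\nu v)$. Then
$$
g(y+jh_1)=e^{-v}\operatorname{Re}\bigl(e^{i\varphi(y)}e^{ij\vartheta}e^{\sigma(j)}\bigr),\qquad \sigma(j):=\frac{-jh_1+i\nu j^2h_1^2/2}{N}.
$$
On $[0,r]$, the $r$th derivative of $j\mapsto b_je^{ij\vartheta}(e^{\sigma(j)}-1)$ is $O(|h|^r(1+v)^r/N)$. The same bound holds for its $r$th difference. Dropping $e^{\sigma(j)}$ therefore changes (25) by $O(|h|^r/N)$.

The remaining sum $\sum_j(-1)^j\binom rjb_je^{ij\vartheta}$ has modulus $|be^{i\vartheta}-1|^r$. Both this sum and its derivative in $v$ are $O(|h|^r(1+v)^r)$. By (26),
$$
\ell(h)=P(h)^{r/2}+O(|h|^r/N),\qquad P(h):=\bigl\|(1-b)^2+4b\sin^2(\vartheta/2)\bigr\|_{L_{r/2}(e^{-v}dv)}. \tag{27}
$$

*Choice of constants.* The function $P(\tau,0)$ does not depend on $\delta$. Choose $\nu$ so small that $P(\pi,0)^{r/2}\ge2^r-\frac18$; in particular $P(\pi,0)\ge3$. The quotient $P(\tau,0)/\tau^2$ extends to a $C^1$ function near $0$ whose value at $0$ is at least $1$. So there is $\tau_0\in(0,1)$ with $\partial_\tau P(\tau,0)\ge\tau$ on $[0,\tau_0]$. Set
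$$
\delta:=\tau_0^2/(4\pi),\qquad K:=\max(20/\nu,\,2/\delta).
$$

*Proof of (19).* Let $\bar P:=\max_{0\le\tau\le|h|}P(\tau,0)$. Minkowski's inequality gives
$$
P(h)\le(1-b)^2+bP(h_1,0).
$$
If $|h|\le\tau_0$, it follows that $\bar P-P(h)\ge h_2^2/2-\delta^2h_2^2\ge h_2^2/4$.

If $\tau_0\le|h|\le K$, it follows that $\bar P-P(h)\ge(1-b)\bigl(\bar P-(1-b)\bigr)$. The last factor is at least $\tau_0^2/4$. Indeed, for $|h|\le\pi$ we have $\bar P\ge\tau_0^2/2$ and $1-b\le\delta\pi$, while for $|h|\ge\pi$ we have $\bar P\ge3$. Also $1-b\ge ch_2^2$.

In both cases $\bar P-P(h)\ge ch_2^2$ and $\bar P\ge c|h|^2$. Hence
$$
\bar P^{r/2}-P(h)^{r/2}\ge\bar P^{r/2-1}\bigl(\bar P-P(h)\bigr)\ge c|h|^{r-2}h_2^2.
$$
Together with (27), this proves (19).

*Proof of (18).* By (27), $\ell(\pi,0)\ge2^r-\frac3{16}$ for large $N$. It suffices to show that $\ell(h)\le2^r-\frac14$ when $|h|\ge K$.

If $|h_2|\ge K/2$, then $b\le1/2$, and (25) gives $\ell(h)\le(3/2)^r+O(1/N)$.

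Otherwise $h_1\ge K/2$. Set aside one copy each of the terms $j=0$ and $j=1$ in (25). The other terms contribute at most $2^r-2+O(1/N)$. The two terms set aside contribute at most
$$
\frac\pi{2N}\int_0^\infty e^{-y/N}\,|b'\cos\varphi_0-b''\cos\varphi_1|\,dy,
$$
where $\varphi_j:=\varphi(y+jh_1)$ and $b',b''\in[0,1]$. The integral is convex in $(b',b'')$, so we need only bound it at the vertices of the unit square. At three of them it is at most $N$. At $(1,1)$ we expand
$$
(\cos\varphi_0-\cos\varphi_1)^2=1+\tfrac12\cos2\varphi_0+\tfrac12\cos2\varphi_1-\cos(\varphi_0+\varphi_1)-\cos(\varphi_1-\varphi_0).
$$
The first three phases have increasing derivatives that are at least $2$. By integration by parts, the corresponding integrals against $e^{-y/N}$ are $O(1)$. The last phase is linear with slope $\nu h_1/N$, so its integral is at most $N/(\nu h_1)\le N/10$ in absolute value. By Cauchy–Schwarz, the integral at $(1,1)$ is at most $1.1N$ for large $N$. Since $1.1\pi/2<7/4$, we obtain $\ell(h)\le2^r-\frac14$. ∎
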